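# A Short Convergence Proof for Structured Covariance Matrix Estimation with Missing Data via Expectation–Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Aubry, De Maio, Marano, and Rosamilia for expectation–maximization (EM) estimation of a structured covariance matrix is given a short, self-contained proof and a necessary correction. The snapshots are Gaussian and at least as numerous as the sensors, and the constraint set is closed relative to the positive definite cone. Almost surely, the iterations are well defined from any positive definite initialization, and the likelihood is nondecreasing from the first feasible iterate. For a differentiable parametrization, every limit point with a positive definite covariance is B-stationary. The remaining two claims, boundedness of the iterates and a finite limit of the likelihood, are false as originally stated. They are proved when the feasible matrices have a common positive eigenvalue bound and, for boundedness, each sensor is observed at least once. Two counterexamples show that neither condition can be simply deleted.

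## I. Introduction

A radar array may deliver incomplete snapshots because of link outages, channel switching, or sensor faults. For this situation, Aubry, De Maio, Marano, and Rosamilia [1] estimate a structured covariance matrix with the EM algorithm. Their main theorem, [1, Proposition 1], addresses three questions.

- *Are the iterations well defined?* The proof in [1] uses a lemma on the conditional rank of a Gaussian matrix, derived through the Fubini–Tonelli theorem, and an existence result from [2]. Here it suffices to notice that a null vector of the E-step matrix is orthogonal to all the complete snapshots. A scalar estimate then shows that the M-step has a solution.
- *Are the limit points stationary?* The proof in [1] treats an auxiliary problem and transfers its stationarity to the likelihood through an external lemma. Here one inequality gives both monotonicity and stationarity.
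- *Are the iterates bounded?* The argument in [1] has two gaps, and the claim is false in its stated generality. Here a corrected claim is read off a sum of nonnegative logarithms.

Several ingredients are classical. The use of Jensen's inequality is due to Dempster, Laird, and Rubin [3], and the general convergence theory to Wu [4]. The closest work on stationarity is that of Chrétien and Hero [5], [6], who view EM as a proximal method. Inequality (10) below comes from their viewpoint, and the passage to the limit is in the style of [7, Theorem 1]. Positive definite limit points of a penalized Gaussian EM algorithm are studied in [8]. The scalar estimate for the M-step is the standard one behind existence results such as [2].

The general theorems do not settle the problem of [1]. For instance, [6] assumes that the M-steps are solvable and that the likelihood is coercive, and [7] assumes a convex feasible set. The contributions of this paper are the deterministic positivity argument, the corrected boundedness statement with its counterexamples, and a complete proof that invokes none of the above results.

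Section II recalls the data model, and Section III states the algorithm and the convergence theorem. Section IV examines the added assumptions, and Section V concludes. The whole proof of the theorem is Appendix A.

### A. Notation

The symbols $\mathbb H^N$ and $\mathbb H^N_{++}$ stand for the Hermitian and the positive definite matrices of order $N$, ordered by $\succeq$ and $\succ$. Conjugation, transposition, and conjugate transposition are written $(\cdot)^*$, $(\cdot)^{\mathrm T}$, and $(\cdot)^\dagger$. A map $\theta\mapsto M(\theta)$ is *norm coercive* if $\|M(\theta)\|_F\to\infty$ as $\|\theta\|\to\infty$. Terms involving empty matrix blocks are omitted.

## II. Problem Formulation

Let the complete snapshots $r_1,\dots,r_K\in\mathbb C^N$ be independent, zero-mean, circularly symmetric Gaussian vectors. Their common covariance matrix belongs to a known set $\mathcal C\subseteq\mathbb H^N_{++}$. The observed data are

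$$y_i=A_ir_i,\qquad i=1,\dots,K,$$

where the fixed matrix $A_i$ consists of $p_i$ distinct rows of the identity. The other rows form $\bar A_i$. Put $Y=\{y_1,\dots,y_K\}$ and $p=\sum_ip_i\ge1$.

For $M\succ0$, the observed-data and complete-data log-likelihoods are

$$\mathcal L_y(M)=-p\ln\pi-\sum_{i=1}^K\Big[\ln\det(A_iMA_i^\dagger)+y_i^\dagger(A_iMA_i^\dagger)^{-1}y_i\Big],\tag{1}$$

$$\mathcal L_r(M)=-KN\ln\pi-\sum_{i=1}^K\Big[\ln\det M+r_i^\dagger M^{-1}r_i\Big].$$

As in [1], the structure is described by a map $\theta\in\mathbb R^V\mapsto M(\theta)\in\mathbb H^N$ whose range contains $\mathcal C$. The estimation problem is

$$\max_{\theta\in\mathcal F}\ \ell(\theta),\qquad \ell(\theta)=\mathcal L_y(M(\theta)),\quad \mathcal F=\{\theta:M(\theta)\in\mathcal C\}.\tag{2}$$

A vector $d$ is *tangent* at $\theta^\star\in\mathcal F$ if $d=\lim_k(\theta_k-\theta^\star)/\tau_k$ for some $\theta_k\in\mathcal F$ and $\tau_k\downarrow0$. The point $\theta^\star$ is *B-stationary* if the directional derivative of $\ell$ is nonpositive along every tangent vector. When $\ell$ is differentiable at $\theta^\star$, this means $\nabla\ell(\theta^\star)^{\mathrm T}d\le0$ for all such $d$.

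## III. Covariance Matrix Estimation Procedure

### A. EM Algorithm

Let $X\succ0$ be the current estimate. Under $X$, and given $y_i$, the missing part $\bar A_ir_i$ is Gaussian with mean and covariance

$$\mu_i=\bar A_iXA_i^\dagger(A_iXA_i^\dagger)^{-1}y_i,$$

$$G_i=\bar A_iX\bar A_i^\dagger-\bar A_iXA_i^\dagger(A_iXA_i^\dagger)^{-1}A_iX\bar A_i^\dagger.$$

The matrix $G_i$ is a Schur complement of $X$, so $G_i\succ0$. With $\hat r_i=A_i^\dagger y_i+\bar A_i^\dagger\mu_i$, the E-step computes

$$\Sigma(X)=\frac1K\sum_{i=1}^K\mathbb E[r_ir_i^\dagger\mid Y,X]=\frac1K\sum_{i=1}^K\big(\hat r_i\hat r_i^\dagger+\bar A_i^\dagger G_i\bar A_i\big),\tag{3}$$

$$Q(M,X)=\mathbb E[\mathcal L_r(M)\mid Y,X]=-K\big[N\ln\pi+\ln\det M+\operatorname{tr}\{M^{-1}\Sigma(X)\}\big].\tag{4}$$

Writing $M^{(h)}=M(\theta^{(h)})$, the M-step selects any

$$\theta^{(h+1)}\in\operatorname*{arg\,max}_{\theta\in\mathcal F}\ Q\big(M(\theta),M^{(h)}\big).\tag{5}$$

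### B. Convergence Properties

Two conditions are needed, and only for the third item of the theorem.

- **(F)** *Eigenvalue floor:* there is $\delta>0$ such that $M\succeq\delta I$ for all $M\in\mathcal C$.
- **(O)** *Observed sensors:* each sensor is observed in at least one snapshot.

**Proposition 1.** *Let $M^{(0)}\succ0$, $K\ge N$, and $\mathcal C=\mathcal B\cap\mathbb H^N_{++}$ with $\mathcal B$ closed in $\mathbb H^N$. The following statements hold with probability one.*

1. *Every M-step has a solution, and $M^{(h)}\succ0$ for all $h\ge0$. The sequence $\mathcal L_y(M^{(h)})$ is nondecreasing from $h=1$, and from $h=0$ if $M^{(0)}\in\mathcal C$.*
2. *Suppose that $M(\theta)$ is differentiable. Every limit point $\theta^\star$ of $\theta^{(h)}$ with $M(\theta^\star)\succ0$ is B-stationary for (2), and then $\mathcal L_y(M^{(h)})\to\ell(\theta^\star)$. If $\mathcal B\subseteq\mathbb H^N_{++}$, this applies to every limit point.*
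3. *Under (F), $\mathcal L_y(M^{(h)})$ converges to a finite value. Under (F) and (O), the sequence $M^{(h)}$ is bounded, and so is $\theta^{(h)}$ if $M(\theta)$ is norm coercive.*

*Proof:* See Appendix A.

**Remark 1.** Item 1 is the first item of [1, Proposition 1], with two tacit conventions made explicit. The qualifier "with probability one" appears in the proof given there. A feasible start is necessary for ascent at $h=0$: with no missing data, the first step lowers the likelihood if $M^{(0)}$ is the sample covariance matrix and lies outside $\mathcal C$. Item 2 contains the stationarity claim of [1] and dispenses with its coercivity hypothesis.

**Remark 2.** In [1], boundedness and the finite limit are asserted whenever the closed set $\mathcal B$ lies in $\mathbb H^N_{++}$. The proof first infers (F) from closedness, which fails for $\{\operatorname{diag}(t,1/t):t>0\}$. It then infers that $\mathcal L_y\to-\infty$ as $\operatorname{tr}M\to\infty$ from an upper bound that actually tends to a finite constant. Thus (F) is already used in [1], whereas (O) is missing. All the sets of [1] that impose a known positive lower bound on the white noise power satisfy (F).

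## IV. Analysis of the Assumptions

The gaps of Remark 2 cannot be filled without changing the statement. Both examples below satisfy all the hypotheses of [1, Proposition 1].

**Proposition 2.** *Let $N=K=2$. For each of the following behaviors there exist selection matrices, a closed set $\mathcal B\subseteq\mathbb H^2_{++}$ independent of the data, and a smooth norm coercive parametrization that produce it from every $\theta^{(0)}$.*

1. *Condition (F) holds, (O) fails, and $\|M^{(h)}\|_F\to\infty$ with positive probability.*
2. *Condition (O) holds, (F) fails, and both $\|M^{(h)}\|_F\to\infty$ and $\mathcal L_y(M^{(h)})\to+\infty$ with probability one.*

*Proof:* See Appendix B.

The original statement can also be recovered by restricting the missing-data pattern instead of the set $\mathcal B$. Let $S_i$ be the set of sensors observed in snapshot $i$, and consider the following condition.

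- **(P)** Each inclusion-maximal set $S$ among $S_1,\dots,S_K$ occurs at least $|S|$ times.

It resembles the clique-size conditions for Gaussian graphical models (see [9]).

**Proposition 3.** *Item 3 of Proposition 1 remains true with (P) in place of (F).*

*Proof:* See Appendix C.

Under (P) and (O), therefore, the second item of [1, Proposition 1] holds almost surely with no further restriction on $\mathcal B$. This is the case when $N$ snapshots are complete. It is also the case for the cyclic pattern studied in [1] when $K\ge40$, since each of its five sets of eight sensors then occurs at least eight times.

## V. Conclusion

The convergence theorem of [1] has been re-derived with linear algebra, elementary calculus, and one application of Jensen's inequality. In summary:

a) well-posedness, ascent from the first feasible iterate, and B-stationarity hold almost surely under the original hypotheses;

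b) boundedness and the finite limit can fail under those hypotheses;

c) the finite limit is restored by (F) or (P), and boundedness by either of them together with (O).

Convergence of the whole sequence $\theta^{(h)}$ to a single point is claimed neither in [1, Proposition 1] nor here. It is a natural question for specific radar constraint sets.

## Appendix

### A. Proof of Proposition 1

Since $K\ge N$, the snapshots $r_1,\dots,r_K$ span $\mathbb C^N$ with probability one. Indeed, each of the first $N$ has a density and so avoids the span of its predecessors. Fix such a realization. The rest of the proof is deterministic.

*1) Proof of the first item:* Let $X\succ0$ and suppose that $v^\dagger\Sigma(X)v=0$. By (3) and $G_i\succ0$, we have $v^\dagger\hat r_i=0$ and $\bar A_iv=0$ for every $i$. The vectors $r_i$ and $\hat r_i$ differ only in the missing entries, where $v$ vanishes. Hence $v^\dagger r_i=0$ for every $i$, and $v=0$.

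It follows that $\Sigma(X)\succeq sI$ for some $s>0$. For any $M\succ0$ with eigenvalues $\lambda_k$,

$$\ln\det M+\operatorname{tr}\{M^{-1}\Sigma(X)\}\ \ge\ \sum_{k=1}^N\Big(\ln\lambda_k+\frac s{\lambda_k}\Big).\tag{6}$$

Each summand is bounded below and tends to $+\infty$ at both ends of $(0,\infty)$. So a nonempty superlevel set of $Q(\cdot,X)$ in $\mathcal C$ lies in

$$\mathcal B\cap\{M:aI\preceq M\preceq bI\}$$

for some $0<a\le b$. This is a compact subset of $\mathcal C$, so $Q(\cdot,X)$ attains its maximum over $\mathcal C$. By induction, every M-step is solvable and $M^{(h)}\in\mathcal C$ for $h\ge1$.

Next, for $M,X\succ0$, define

$$D(M,X)=\big[\mathcal L_y(M)-\mathcal L_y(X)\big]-\big[Q(M,X)-Q(X,X)\big].\tag{7}$$

By (1), (3), and (4), $D$ is smooth, and $D(X,X)=0$. Under $X$, the conditional density of the missing entries is $e^{\mathcal L_r(X)-\mathcal L_y(X)}$. Integrating them out and applying Jensen's inequality gives

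$$\mathcal L_y(M)-\mathcal L_y(X)=\ln\mathbb E\big[e^{\mathcal L_r(M)-\mathcal L_r(X)}\mid Y,X\big]\ \ge\ Q(M,X)-Q(X,X),\tag{8}$$

that is,

$$D\ge0.\tag{9}$$

By (7), the function $\mathcal L_y-D(\cdot,M^{(h)})$ differs from $Q(\cdot,M^{(h)})$ by a constant, so $M^{(h+1)}$ maximizes it over $\mathcal C$. Together with (9), this yields

$$\mathcal L_y(M^{(h+1)})\ \ge\ \mathcal L_y(M)-D(M,M^{(h)})\qquad\text{for all }M\in\mathcal C.\tag{10}$$

Taking $M=M^{(h)}$, whenever it is feasible, proves monotonicity.

*2) Proof of the second item:* Let $\theta^\star$ be a limit point and put $M^\star=M(\theta^\star)$. Then $M^\star\in\mathcal B$ by closedness, so $M^\star\succ0$ is automatic if $\mathcal B\subseteq\mathbb H^N_{++}$.

Assume $M^\star\succ0$, so that $\theta^\star\in\mathcal F$. By monotonicity and continuity, the whole sequence $\mathcal L_y(M^{(h)})$ tends to $\ell(\theta^\star)$. Let $h\to\infty$ in (10) along a subsequence with $\theta^{(h)}\to\theta^\star$. For $\theta\in\mathcal F$ this gives

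$$\ell(\theta)-\ell(\theta^\star)\ \le\ D(M(\theta),M^\star)=o(\|\theta-\theta^\star\|).\tag{11}$$

The last equality holds because $D(M(\cdot),M^\star)$ is differentiable and nonnegative on a full neighborhood of $\theta^\star$, and vanishes at $\theta^\star$.

For a tangent vector $d=\lim_k(\theta_k-\theta^\star)/\tau_k$, put $\theta=\theta_k$ in (11), divide by $\tau_k$, and let $k\to\infty$. The result is $\nabla\ell(\theta^\star)^{\mathrm T}d\le0$.

*3) Proof of the third item:* For $h\ge1$, let $\lambda_{ik}$ be the eigenvalues of the blocks $A_iM^{(h)}A_i^\dagger$. By (F), $\lambda_{ik}\ge\delta$. Dropping the quadratic terms in (1) and using monotonicity,

$$0\ \le\ \sum_{i,k}\ln\frac{\lambda_{ik}}\delta\ \le\ -\mathcal L_y(M^{(h)})-p\ln(\pi\delta)\ \le\ c,\tag{12}$$

where $c=-\mathcal L_y(M^{(1)})-p\ln(\pi\delta)$. Thus the monotone sequence $\mathcal L_y(M^{(h)})$ is bounded, and it converges.

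All the logarithms in the sum are nonnegative, so $\lambda_{ik}\le\delta e^c$. Under (O), each diagonal entry of $M^{(h)}$ is a diagonal entry of some block. Therefore

$$\|M^{(h)}\|_F\le\operatorname{tr}M^{(h)}\le N\delta e^c.$$

Norm coercivity then bounds $\theta^{(h)}$. ∎

### B. Proof of Proposition 2

In both examples, $\mathcal C=\mathcal B$ is the range of a smooth norm coercive map $M:\mathbb R^V\to\mathbb H^2_{++}$. Such a range is closed in $\mathbb H^2$. Every $\theta$ is feasible, so B-stationarity means $\nabla\ell=0$.

If $\nabla\ell$ never vanishes, item 2 of Proposition 1 excludes limit points. Then $\|\theta^{(h)}\|\to\infty$, and hence $\|M^{(h)}\|_F\to\infty$.

Write $r_i=[x_i,w_i]^{\mathrm T}$ and $s=|x_1|^2+|x_2|^2$.

*1) Proof of the first item:* Let $A_1=A_2=[1\ \ 0]$ and

$$M(t)=\operatorname{diag}(1+e^{-t},\,1+e^t),\qquad t\in\mathbb R.$$

Condition (F) holds with $\delta=1$. With $a=1+e^{-t}$,

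$$\ell=-2\ln(\pi a)-\frac sa,\qquad \frac{d\ell}{dt}=\frac{e^{-t}(2a-s)}{a^2}.$$

On the event $s\le2$, which has positive probability, the derivative is positive for all $t$.

*2) Proof of the second item:* Let $A_1=I$ and $A_2=[1\ \ 0]$, so that (O) holds. For $\theta=(t,\beta)\in\mathbb R\times\mathbb C\cong\mathbb R^3$, set

$$M(\theta)=\begin{bmatrix}e^t&e^t\beta^*\\ e^t\beta&e^{-3t}+e^t|\beta|^2\end{bmatrix}.$$

Its trace shows that the map is norm coercive, and taking $\beta=0$, $t\to\infty$ shows that (F) fails. Moreover, $\det M=e^{-2t}$ and

$$r_i^\dagger M^{-1}r_i=e^{-t}|x_i|^2+e^{3t}|w_i-\beta x_i|^2.$$

Hence

$$\ell(\theta)=t-se^{-t}-e^{3t}|w_1-\beta x_1|^2-3\ln\pi.\tag{13}$$

Almost surely $x_1\ne0$. Stationarity in $\beta$ then forces $\beta=w_1/x_1$, where $\partial\ell/\partial t=1+se^{-t}>0$. So $\nabla\ell$ never vanishes, and the iterates diverge.

It remains to show that the likelihood diverges. By (13), the set $\{\theta:\ell(\theta)\ge\ell(\theta^{(0)}),\ t\le T\}$ is bounded for every $T$. Monotonicity and $\|\theta^{(h)}\|\to\infty$ therefore imply $t^{(h)}\to+\infty$.

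Up to a constant, the $h$-th M-step minimizes $-4t+se^{-t}+e^{3t}R(\beta)$, where

$$R(\beta)=|w_1-\beta x_1|^2+\mathbb E\big[|w_2-\beta x_2|^2\mid Y,M^{(h-1)}\big].$$

At the minimizer the derivative in $t$ vanishes, which gives $3e^{3t}R(\beta)=4+se^{-t}$. Since $R(\beta)\ge|w_1-\beta x_1|^2$, equation (13) yields

$$\ell(\theta^{(h)})\ \ge\ t^{(h)}-\tfrac43\big(1+se^{-t^{(h)}}\big)-3\ln\pi\ \longrightarrow\ +\infty.\qquad∎$$

### C. Proof of Proposition 3

By (P), with probability one there is $s>0$ such that $\sum_{i:S_i=S}y_iy_i^\dagger\succeq sI$ for each maximal set $S$.

For $h\ge1$, let $\lambda$ be the smallest eigenvalue among all the blocks $A_iM^{(h)}A_i^\dagger$. Passing to a principal submatrix cannot lower the smallest eigenvalue, so $\lambda$ is attained at a maximal set $S$. Keeping in (1) only the quadratic terms with $S_i=S$ gives

$$-\mathcal L_y(M^{(1)})\ \ge\ -\mathcal L_y(M^{(h)})\ \ge\ p\ln(\pi\lambda)+\frac s\lambda.$$

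The right-hand side tends to $+\infty$ as $\lambda\downarrow0$. Hence $\lambda\ge\delta$ for some $\delta>0$ independent of $h$. This bound on the blocks is the only consequence of (F) used in the third part of Appendix A, which now applies unchanged. ∎
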